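# Can one hear a Gaussian process from Yule's "nonsense correlation"?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1926, Yule observed that the empirical correlation of two independent random walks does not settle near zero. Its limit is the empirical correlation $\rho$ of two independent Wiener processes. For two independent copies of any centered Gaussian process, the law of $\rho$ depends only on the covariance eigenvalues $\lambda_k$ of the demeaned path, up to a common factor. We ask whether these eigenvalues can be recovered from that law. In general they cannot: we give explicit pairs of non-proportional spectra, of finite and of infinite rank, with the same law of $\rho$. The joint law of the correlations of *three* copies, however, always determines the spectrum. Two copies suffice when $\lambda_k\sim Ck^{-\alpha}$ with $1<\alpha<2$, which covers fractional Brownian motion with $H<1/2$. We conclude by proving that Yule's own distribution characterizes the Wiener spectrum among all Gaussian processes.

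## 1 Introduction

What does a nonsense correlation reveal about the processes that produced it? Yule [17] found that the empirical correlation of two independent random walks stays widely dispersed, and Phillips [11] identified its limit $\rho$. The authors of [6] computed the variance of $\rho$. The authors of [5] computed its moments up to order 16, and also treated Ornstein–Uhlenbeck processes, Brownian bridges and correlated Wiener processes. Recently, Pillai [12] gave an exact formula for the density, by a reduction that applies to any two Gaussian paths with a common covariance.

These works pass from the process to the law of $\rho$. The examples tabulated in [5] all give different laws, which suggests three questions in the opposite direction:

(i) Does the law of $\rho$ determine the process, up to the obvious symmetries?

(ii) If not, how many independent paths are needed?

(iii) Which Gaussian processes produce Yule's distribution?

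We first fix notation. Let $X$ be a centered Gaussian process on $[0,1]$ with square-integrable paths that are not almost surely constant. For independent copies $X_1,\dots,X_d$ with time averages $\bar X_i$, put
$$Y_{ij}=\int_0^1(X_i(t)-\bar X_i)(X_j(t)-\bar X_j)\,dt,\qquad \rho_{ij}=\frac{Y_{ij}}{\sqrt{Y_{ii}Y_{jj}}},\qquad \rho=\rho_{12}.$$
The *spectrum* of $X$ is the sequence $\lambda_1\ge\lambda_2\ge\cdots$ of positive eigenvalues of the covariance operator of $X-\bar X$. Its length is the *rank*. By the Karhunen–Loève expansion,
$$Y=\sum_k\lambda_k\,\xi_k\xi_k^\top,\qquad \xi_k \text{ independent } N(0,I_d).\tag{1}$$
Every positive summable sequence occurs as a spectrum, and the Wiener process has $\lambda_k=(\pi k)^{-2}$. By (1), the most that correlations can determine is the spectrum up to a common factor.

The reduction in [12] links $\rho$ to the ratio $Y_{11}/Y_{22}$. It is classical that the ratio of two i.i.d. positive variables need not determine their law, whereas two ratios formed from three variables usually do; see Kotlarski [8]. The ambiguity comes from reflecting zeros of a transform, as in phase retrieval [16]. These facts do not answer our questions. We must decide whether a reflection can turn one Gaussian quadratic form into another, and for three paths we are given only correlations, which discard the norms.

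Our contributions, with the main one first, are as follows.

1. A Gaussian process produces Yule's distribution if and only if $\lambda_k$ is proportional to $k^{-2}$ (Theorem 4). No regularity is assumed.
2. The answer to (i) is no (Theorem 2).
3. The answer to (ii) is three (Theorem 1).
4. Two paths distinguish any process with $\lambda_k\sim Ck^{-\alpha}$, $1<\alpha<2$, from every process with a non-proportional spectrum (Theorem 3).

## 2 Ratios of quadratic functionals

Let $R=(Y_{11}/2)^{1/2}$, $R'=(Y_{22}/2)^{1/2}$ and $v_k=\lambda_k^{-1/2}$. We always write $s=\sigma+i\tau$. Define
$$\psi(x)=\mathbb E\,e^{-x^2R^2}=\prod_k(1+x^2/v_k^2)^{-1/2},\qquad M(s)=\mathbb E\,R^s .$$
The product is analytic and zero-free for $\operatorname{Re}x>0$, and $M$ is analytic for $\sigma>-1$. Write $\mathcal Mf(s)=\int_0^\infty f(x)x^{s-1}dx$ for the Mellin transform. When the rank is infinite, $M$ is entire and
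$$\mathcal M\psi(s)=\tfrac12\Gamma(s/2)\,M(-s),\qquad\sigma>0.\tag{2}$$
A tilde marks the objects attached to a second process. The representation in the next proof is taken from [12].

**Proposition 1.** *For $d=2$ the following are equivalent:*

*(a) $\rho$ and $\tilde\rho$ have the same law;*

*(b) $Y/\operatorname{tr}Y$ and $\tilde Y/\operatorname{tr}\tilde Y$ have the same law;*

*(c) $R/R'$ and $\tilde R/\tilde R'$ have the same law;*

*(d) $M(s)M(-s)=\tilde M(s)\tilde M(-s)$ on the imaginary axis.*

*Proof.* By (1), the law of $Y$ is invariant under rotations. Hence
$$\frac{2Y}{\operatorname{tr}Y}=\begin{pmatrix}1+\kappa\cos\theta&\kappa\sin\theta\\ \kappa\sin\theta&1-\kappa\cos\theta\end{pmatrix},$$
with $\theta$ uniform and independent of $\kappa\in(0,1]$. In rank one, $\kappa=|\rho|=1$. Otherwise $\kappa<1$ and
$$\frac{|\rho|}{\sqrt{1-\rho^2}}=\frac{\kappa}{\sqrt{1-\kappa^2}}\,|\sin\theta| .$$
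In all cases $|Y_{11}-Y_{22}|/\operatorname{tr}Y=\kappa|\cos\theta|$. The function $\mathbb E|\sin\theta|^{it}=\Gamma(\frac{1+it}2)/(\sqrt\pi\,\Gamma(1+\frac{it}2))$ has no real zeros. Thus the law of $\rho$ and the law of $R/R'$ each determine that of $\kappa$, which gives the equivalence of (a), (b) and (c). Finally, $M(i\tau)M(-i\tau)$ is the characteristic function of $\log(R/R')$. ∎

**Lemma 1.** *Suppose that $\rho$ and $\tilde\rho$ have the same law, that $\tilde v_1=v_1$, and that $-\log\psi(x)\sim Lx^\beta$ as $x\to+\infty$, where $L,\beta>0$. Then $-\log\tilde\psi(x)\sim Lx^\beta$ as $x\to\infty$ in any closed subsector of $\operatorname{Re}x>0$. The second process has infinite rank, and for $u<v_1$, $l<L$ and $\sigma>0$,*
$$\tilde M(\sigma)\le C_u\,u^{-\sigma}\,\Gamma(1+\sigma/2),\qquad \tilde M(-\sigma)\le C_l\,l^{-\sigma/\beta}\,\frac{\Gamma(\sigma/\beta)}{\Gamma(\sigma/2)}.\tag{3}$$

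*Proof.* Let $u<v_1<u'$. Chernoff's bound and the first term of (1) give $ce^{-u'^2r^2}\le\mathbb P(R>r)\le Ce^{-u^2r^2}$. Therefore
$$c\,\psi(u'x)\le\mathbb P(R>xR')\le C\,\psi(ux).$$
The same bounds hold for the second process, with the same middle term. Letting $u,u'\to v_1$ gives the asymptotics on the real axis, and hence infinite rank. The bounds (3) follow from the tail estimate and (2).

The function $\phi=-\log\tilde\psi$ has $\phi'(x)=\sum_k x/(x^2+\tilde v_k^2)$, so $|\phi(x)|\le\phi(|x|)/\cos(\arg x)$. Vitali's theorem, applied to $r^{-\beta}\phi(rx)$ as $r\to\infty$, extends the asymptotics to sectors. ∎

## 3 Recovering the spectrum from three paths

**Theorem 1.** *The joint law of $(\rho_{12},\rho_{13},\rho_{23})$ determines the spectrum up to a common factor.*

*Proof.* (i) The correlation matrix shows whether the rank is one, two, or at least three. Rank one is trivial. In rank two, $Y_{11}$ is the product of a $\chi^2_2$ variable and an independent factor $V=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta$, with $\theta$ uniform. The characteristic function of $\log\chi_2^2$ has no zeros. Proposition 1 therefore gives the law of the ratio of two independent copies of $V$, whose essential supremum is $\lambda_1/\lambda_2$.

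(ii) Let the rank be at least three, take $d=3$, and put $S=Y/(\det Y)^{1/3}$. Let $\Delta_1,\Delta_2$ denote the leading principal minors, and set $e=\Delta_1^{-a}\Delta_2^{-b}$ for $a,b>0$. Since $Y$ dominates $\lambda_3$ times a Wishart matrix with three degrees of freedom, $\mathbb E\,e(S)<\infty$ for small $a,b$.

Every $g\in SL_3(\mathbb R)$ can be written $g=Tk$, with $T$ lower triangular and $k\in SO(3)$. We have $e(TST^\top)=e(TT^\top)e(S)$, and $kSk^\top$ has the law of $S$. Hence
$$\mathbb E\,e(gSg^\top)=e(gg^\top)\,\mathbb E\,e(S).\tag{4}$$
Fix $k\in SO(3)$ with no zero entry, and define
$$J(S)=\int e(kDSDk^\top)\,dD,$$
where $dD$ is Haar measure on the positive diagonal matrices of determinant one. Since $J(DSD)=J(S)$, the variable $J(S)$ is a function of the correlation matrix. Moreover,
$$\Delta_1(kD^2k^\top)=\sum_ik_{1i}^2D_{ii}^2\ge c\max_iD_{ii}^2,\qquad \Delta_2(kD^2k^\top)=\sum_ik_{3i}^2D_{ii}^{-2}\ge c,$$
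so $0<J(I)<\infty$. By (4) and Tonelli's theorem, $\mathbb E\,J(S)=J(I)\,\mathbb E\,e(S)$. The law of the correlations thus determines $\mathbb E\,e(S)$ for an open set of $(a,b)$, and hence the law of $(\Delta_1(S),\Delta_2(S))$.

(iii) A rotation-invariant law on the positive definite matrices of determinant one is determined by its spherical transform [7]. Here that transform is
$$(t_1,t_2)\mapsto\mathbb E\big[\Delta_1(S)^{-1/2+it_1}\Delta_2(S)^{-1/2+it_2}\big].$$
So the law of $S$ is determined, and with it the law of $(Y_{11}/Y_{33},Y_{22}/Y_{33})$.

We finish as in [8]. This last law gives $M(it_1)M(it_2)M(-it_1-it_2)$. If two processes agree in this product, then $\tilde M(it)/M(it)$ is multiplicative in $t$ near $0$, and so equals $c^{it}$ for some $c>0$. By analyticity $\tilde R$ has the law of $cR$. Thus $\tilde\psi(x)=\psi(cx)$, and $\tilde\lambda_k=c^2\lambda_k$. ∎

## 4 Examples

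We now return to two paths.

### 4.1 Stationary processes on the circle

**Theorem 2.** *Let $0<i<j$ be integers, and let $N>i+j$ be an integer or $\infty$. Let $q\in(0,1)$ solve*
$$q^i+q^j=1+q^N,\tag{5}$$
*where $q^\infty=0$. Let $\Lambda_l$ be the spectrum consisting of the positive numbers $q^k$, $0\le k\le N$, $k\ne l$, each taken twice. Then $\Lambda_i$ and $\Lambda_j$ are not proportional, but they give the same law of $\rho$.*

*Proof.* A solution of (5) exists because $q^i+q^j-1-q^N$ is negative at $0$ and positive just below $1$. The two spectra differ and have the same largest element, so they are not proportional.

Put $\Pi(x)=\prod_{k=0}^N(1+q^kx^2)^{-1}$. The spectrum $\Lambda_l$ has $\psi_l(x)=(1+q^lx^2)\Pi(x)$, which is affine in $q^l$. Also $\psi_0(x)=\psi_N(\sqrt q\,x)$. Therefore
$$\psi_l(x)=(1-p_l)\,\psi_N(x)+p_l\,\psi_N(\sqrt q\,x),\qquad p_l=\frac{q^l-q^N}{1-q^N}.$$
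This says that $R_l^2$ has the law of $q^{\varepsilon_l}R_N^2$, where $\varepsilon_l$ is an independent Bernoulli$(p_l)$ variable.

Equation (5) states that $p_i+p_j=1$, so $\varepsilon_i$ has the law of $1-\varepsilon_j$. The difference of two independent copies of $\varepsilon_l$ then has the same law for $l=i$ as for $l=j$. So does $R_l/R_l'$, and Proposition 1 applies. ∎

**Remark 1.** For $(i,j,N)=(1,2,4)$, equation (5) becomes $q^3+q^2=1$, so $q=0.754877\ldots$. The spectra are
$$(1,q^2,q^3,q^4)\qquad\text{and}\qquad(1,q,q^3,q^4),$$
with every entry doubled. For $(1,2,\infty)$ we get $q=(\sqrt5-1)/2$ and infinite rank. Assigning each doubled eigenvalue to a sine and a cosine of one frequency gives stationary processes on the circle. The last step of the proof is the reflection that produces homometric sets [13].

**Remark 2.** By Proposition 1(b), the two spectra also give the same law for the empirical correlation of the pair $(X_1,\,cX_1+\sqrt{1-c^2}\,X_2)$, for every $c$.

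### 4.2 Rough processes

**Theorem 3.** *Suppose that $\lambda_k\sim Ck^{-\alpha}$ with $1<\alpha<2$. Then every Gaussian process with the same law of $\rho$ has spectrum proportional to $(\lambda_k)$.*

*Proof.* Here $-\log\psi(x)\sim Lx^\beta$ with $\beta=2/\alpha>1$. After rescaling, Lemma 1 applies to both processes.

(i) We show that $M$ has only finitely many zeros in $\sigma\le0$. The same proof applies to $\tilde M$. Put $z=Lx^\beta$ and $f(z)=-\log\psi(x)$. For small $\varepsilon>0$, the function $f$ is analytic on $|\arg z|\le\pi/2+2\varepsilon$. There $f(z)\sim z$ and $f'(z)\to1$ at infinity, and $f'$ is bounded.

Let $\nu=s/\beta$. By conjugation we may assume $0\le\arg\nu\le\pi/2$. Integrating (2) by parts and substituting $z=\nu e^\zeta$, we get
$$\Gamma(1+s/2)M(-s)=L^{-\nu}\int_0^\infty f'(z)e^{-f(z)}z^\nu dz=L^{-\nu}\nu^{\nu+1}e^{-\nu}\int f'(\nu e^\zeta)\,e^{\zeta}\,e^{\nu g_\nu(\zeta)}d\zeta,$$
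where $g_\nu(\zeta)=1+\zeta-f(\nu e^\zeta)/\nu$. Let $g(\zeta)=1+\zeta-e^\zeta$. As $\nu\to\infty$, we have $g_\nu-g=o(1)(1+|e^\zeta|)$ on $|\operatorname{Im}\zeta|\le2\varepsilon$. By Hurwitz's theorem, $g_\nu$ has a critical point $\zeta_\nu\to0$.

Define a path by $\zeta(t)=t(1-i/2)$ for $|t|\le2\varepsilon$, and $\zeta(t)=t-i\varepsilon\operatorname{sgn}t$ otherwise. If $\varepsilon$ is small, then $\operatorname{Re}g<0<\operatorname{Im}g$ along this path for $t\neq0$. This follows from $g\sim-\zeta^2/2$ on the middle piece and from monotonicity on the other two. Taking account of the behavior as $t\to\pm\infty$, we obtain
$$\operatorname{Re}\big(\nu g(\zeta(t))\big)\le-c|\nu|\min(t^2,1)(1+e^t).$$
Also, $g_\nu(\zeta_\nu+\zeta(t))-g_\nu(\zeta_\nu)$ differs from $g(\zeta(t))$ by $o(1)\min(t^2,1)(1+e^t)$. We may integrate along $\zeta_\nu+\zeta(t)$, since the corresponding $z$ tends to infinity on a ray in $\operatorname{Re}z>0$. Laplace's method shows that the last integral is asymptotic to $(2\pi/\nu)^{1/2}e^{\nu g_\nu(\zeta_\nu)}$, which is not zero.

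(ii) The meromorphic function $B=\tilde M/M$ satisfies $B(s)B(-s)=1$. By (i), it has finitely many zeros and poles in the whole plane. By (3) it has order at most one, so $B(s)=e^{cs}p(s)/\tilde p(s)$ for polynomials $p,\tilde p$. The constant $c$ is real because $B>0$ on the real axis, and we remove it by rescaling. The polynomials have a common degree $n$ because $|B|=1$ on the imaginary axis. Inverting (2) gives
$$\tilde p\Big(x\frac d{dx}\Big)\tilde\psi=p\Big(x\frac d{dx}\Big)\psi,\qquad\operatorname{Re}x>0.$$
Let $x\to iv$ with $v>0$. The right side has exact order $|x-iv|^{-n-m/2}$ if $v$ occurs $m\ge1$ times among the $v_k$, and is bounded otherwise. The left side behaves likewise, so the spectra agree. ∎

**Remark 3.** The covariance of fractional Brownian motion has eigenvalues asymptotic to $Ck^{-2H-1}$ [4]. By interlacing, subtracting the time average preserves this. Theorem 3 therefore covers every $H<1/2$.

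## 5 Asymptotics of $M(s)$ as $s\to\infty$

For Brownian motion $\beta=1$, and the sector used above is too narrow. We instead read the spectrum from the behavior of $M$ on vertical lines.

In this section the spectrum is infinite and otherwise arbitrary. Let $w_1<w_2<\cdots$ be the distinct values of the $v_k$, with multiplicities $m_j$. Put
$$y_j=w_j/w_1,\qquad P(s)=M(s)/\Gamma(1+s/2).$$

**Lemma 2.** *Let $w_J<U<w_{J+1}$. There are entire functions $P_1,\dots,P_J$ such that*
$$P(s)=\sum_{j\le J}P_j(s)\,w_j^{-s}+O(U^{-s})\qquad\text{for real }s\to+\infty,$$
*and $P_j(s)\sim c_js^{m_j/2-1}$ as $s\to\infty$ in the closed first quadrant. Here*
$$c_j=\frac{2^{1-m_j/2}}{\Gamma(m_j/2)}\;i^{\,m_1+\dots+m_{j-1}}\prod_{l\ne j}\big|1-w_j^2/w_l^2\big|^{-m_l/2}\ne0 .$$

*Proof.* Laplace's integral for $1/\Gamma$ gives
$$P(s)=\frac1{\pi i}\int\prod_k(1-v^2/v_k^2)^{-1/2}\,v^{-s-1}dv.\tag{6}$$
The path runs from $\infty e^{-i\pi/4}$ to $\infty e^{i\pi/4}$ and crosses the real axis in $(0,w_1)$.

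In the plane of $\zeta=\log v$, draw parallel cuts from the points $\log w_j$, $j\le J$, to the line $\operatorname{Re}\zeta=\log U$, slanting slightly downwards. Push the path to that line, leaving a loop around each cut. The part with $|v|\ge U$ contributes $O(U^{-s})$. Let $P_j(s)w_j^{-s}$ be the contribution of the $j$th loop. Because of the slant, Watson's lemma for loop integrals [10, Chapter 4] applies throughout the closed first quadrant and gives the stated asymptotics. ∎

By a *Dirichlet series* we mean a sum $\sum b(y)y^{-s}$ over a locally finite subset of $[1,\infty)$ that converges absolutely for large $\sigma$. We call it *proper* if $b(1)\neq0$. Proper series form a group under multiplication. We write $F\approx F_0$ if $F(s)-F_0(s)\to0$ as $\tau\to+\infty$, locally uniformly for all large $\sigma$.

**Lemma 3.** *Let $m\in\{1,2\}$ and $F(s)=s^{1-m/2}w_1^sP(s)$.*

*(a) Suppose that $F$ is bounded on a half-plane $\sigma\ge\sigma_0>0$. Then every $m_j\le m$, and $F\approx\sum_{j:\,m_j=m}c_jy_j^{-s}$, which is a Dirichlet series. If $m_1=m$, then $F\to c_1$ as $\sigma\to\infty$, uniformly in $\tau$.*

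*(b) If $m_1=m$ and $1/F$ is bounded on some right half-plane, then $F$ is bounded on some right half-plane.*

*Proof.* We use the Phragmén–Lindelöf principle in the following form. A bounded analytic function on a quadrant $\{\sigma\ge\sigma_0,\tau\ge0\}$ that is $O(y^{-\sigma})$ on the real edge is $O(y^{-\sigma})$ throughout.

(a) Fix $J$ and $y\in(y_J,y_{J+1})$, and let $a=\max_{j\le J}(m_j-m)_+/2$. Lemma 2 and this principle give, on the quadrant,
$$|s|^{-a}\Big|F(s)-\sum_{j\le J}s^{1-m/2}P_j(s)y_j^{-s}\Big|\le C_J\,y^{-\sigma}.\tag{7}$$
If $a>0$, letting $\tau\to\infty$ gives
$$\limsup_{\tau\to\infty}\Big|\sum_{j\le J,\ m_j=m+2a}c_jy_j^{-s}\Big|\le C_Jy^{-\sigma}.$$
This is false for large $\sigma$, where the first term dominates. So $a=0$. The last assertion of (a) follows from (7) with $J=1$ and conjugation.

Put $b_j=c_j$ if $m_j=m$, and $b_j=0$ otherwise. Every sequence $\tau_n\to\infty$ has a subsequence along which $F(\cdot+i\tau_n)\to F^*$ locally uniformly on $\sigma>\sigma_0$, and $y_j^{-i\tau_n}\to\chi_j$ for all $j$. By (7),
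$$\Big|F^*(s)-\sum_{j\le J}b_j\chi_jy_j^{-s}\Big|\le C_Jy^{-\sigma}.$$
By Cauchy's theorem, the average of $y_J^sF^*(s)$ over $|\tau|\le T$ changes by $O(1/T)$ between any two values of $\sigma$. Letting $T\to\infty$, and then sending one value to $\infty$ and the other to $\sigma_0$, gives $|b_J|\le y_J^{\sigma_0}\sup|F|$.

Since $\sum y_j^{-2}<\infty$, the series converges absolutely for $\sigma\ge\sigma_0+2$. There $F^*-\sum_jb_j\chi_jy_j^{-s}$ is bounded and decays faster than every exponential, so it vanishes. The sequence $\tau_n$ was arbitrary, so $F\approx\sum b_jy_j^{-s}$.

(b) Take $J=1$. The function $1/F-1/(s^{1-m/2}P_1)$ is bounded on a quadrant and exponentially small on its real edge. Hence $1/F\to1/c_1$ as $\sigma\to\infty$, uniformly in $\tau$. ∎

## 6 Brownian motion

**Theorem 4.** *The empirical correlation of two independent copies of a centered Gaussian process has the same law as that of two independent Wiener processes if and only if the spectrum is proportional to $(k^{-2})_{k\ge1}$.*

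Sufficiency follows from (1). For necessity we compare the transforms of the two processes. Their quotient has modulus one on the imaginary axis, and is asymptotic to a Dirichlet series. We show that this series also has modulus one on the axis, and deduce that it is constant.

### 6.1 The transform for the Wiener process

Objects without a tilde now refer to the Wiener process, so $v_k=\pi k$. As in [1, 5],
$$\psi(x)=\Big(\frac{x}{\sinh x}\Big)^{1/2}=\sqrt{2x}\sum_{j\ge0}a_je^{-(4j+1)x/2},\qquad a_j=4^{-j}\binom{2j}j .$$
Termwise integration gives
$$\mathcal M\psi(s)=2^{s+1}\Gamma(s+\tfrac12)Z(s),\qquad Z(s)=\sum_{j\ge0}a_j(4j+1)^{-s-1/2}.$$
Such links between Brownian functionals and zeta functions are surveyed in [2]. By (2) and the duplication formula,
$$A(s):=\frac{4^{-s}M(-s)}{\Gamma(1+s/2)}=\gamma(s)Z(s),\qquad\gamma(s)=\sqrt{\frac8\pi}\;\frac{\Gamma(\frac s2+\frac14)\Gamma(\frac s2+\frac34)}{\Gamma(\frac s2)\Gamma(\frac s2+1)}.$$
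On $\sigma\ge-1/4$, the function $\gamma$ is bounded and tends to $\gamma_\infty=\sqrt{8/\pi}$ at infinity.

Let $\eta_0,\eta_1$ be the Dirichlet characters modulo 4. Since $a_j=2(\pi(4j+1))^{-1/2}(1+O(1/j))$, we have
$$Z(s)=\pi^{-1/2}\big(L(1+s,\eta_0)+L(1+s,\eta_1)\big)+Z_1(s),\tag{8}$$
where $Z_1$ is a Dirichlet series that converges absolutely for $\sigma>-1$.

**Lemma 4.** *(a) The function $s^{1/2}\pi^sP(s)$ tends to $c_1$ as $\sigma\to\infty$, uniformly in $\tau$. Moreover $s^{1/2}\pi^sP(s)\approx-ic_1W(s)$, where $W(s)=\sum_{k\ge1}i^kk^{-s}$.*

*(b) We have*
$$\sup_{\tau\in\mathbb R}\int_{\mathbb R}\frac{\log^+|A(i\tau+it)|}{1+t^2}\,dt<\infty .$$

*Proof.* (a) For $\sigma\ge2$, collapse the path in (6) onto the real axis:
$$P(s)=\frac2\pi\sum_{k\text{ odd}}(-1)^{(k-1)/2}\int_{k\pi}^{(k+1)\pi}\frac{v^{-s-1/2}}{|\sin v|^{1/2}}\,dv .$$
Estimate each integral by absolute values within distance $k/|s|$ of its endpoints, and integrate by parts elsewhere. The $k$th term is $O(|s|^{-1/2}(k\pi)^{-\sigma})$, so Lemma 3(a) applies with $m=1$. Finally, $\prod_{l\ne k}|1-k^2/l^2|=1/2$ for every $k$, so $c_k=i^{k-1}c_1$.

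(b) Let $m,n$ run over prime powers. For $\varepsilon>0$, the Euler product and Chebyshev's estimate give
$$\frac1\pi\int\frac{|\log L(1+\varepsilon+i\tau+it,\eta)|^2}{1+t^2}\,dt\le\sum_{m,n}\frac1{mn}\min\Big(\frac mn,\frac nm\Big)\le C\sum_n\frac1{n\log n}<\infty .$$
Let $\varepsilon\to0$ by Fatou's lemma, and use (8). ∎

The next lemma says that $Z$ is recurrent on a disc that crosses its line of convergence. The averaging over primes follows the method of Bohr and Voronin [15].

**Lemma 5.** *There is a closed disc $\mathcal D$, centered on the imaginary axis and containing no zero or pole of $Z$, with the following property. For any countable set of positive numbers $y$, there are $\tau_n\to\infty$ such that $y^{-i\tau_n}\to1$ for each $y$, and $Z(\cdot+i\tau_n)\to Z$ uniformly on $\mathcal D$.*

*Proof.* (i) Choose $\tau_0>0$ so that $Z(i\tau_0)$ and both values $L(1+i\tau_0,\eta)$ are nonzero. The sum over primes $\ell(s)=\sum_p\eta(p)p^{-1-s}$ differs from $\log L(1+s,\eta)$ by a function analytic for $\sigma>-1/2$. It therefore continues analytically to $|s-i\tau_0|\le6r$ for some $r<1/20$.

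For $\delta>0$ put $\mu_p=e^{-\delta\log^2p}$. Then
$$\sum_p\mu_p\,\eta(p)p^{-1-s}=\frac1{i\sqrt{4\pi\delta}}\int_{\operatorname{Re}z=r}\ell(z)\,e^{(z-s)^2/(4\delta)}dz.\tag{9}$$
For $|s-i\tau_0|\le r$, replace the part of the path with $|\operatorname{Im}(z-s)|\le4r$ by two segments meeting at $s$. On the new path $\ell$ is bounded and $|\operatorname{Re}(z-s)|\le\frac12|\operatorname{Im}(z-s)|$. Hence (9) is bounded on this disc, uniformly in $\delta$.

(ii) Fix $\varepsilon>0$ and a finite set $\mathcal Y$ of positive numbers. The rationals in the multiplicative group generated by $\mathcal Y$ involve only primes up to some $N_0$. Let $H$ be generated by $\mathcal Y$ and the primes up to $N_0$. The larger primes are multiplicatively independent of $H$. Choose $\delta$ with $\sum_{p\le N_0}(1-\mu_p)\le1$, and then $N>N_0$ with $\sum_{p>N}\mu_p\le1$.

Let $\chi$ be a random character of $H\cdot\mathbb Q_+$ with the following independent components:

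- $\chi|_H$ has a continuous density, supported where $|\chi(y)-1|<\varepsilon$ on $\mathcal Y$ and $\sum_{p\le N_0}|\chi(p)-1|\le1$;
- for $N_0<p\le N$, $\chi(p)$ has a continuous density on the circle with mean $\mu_p$;
- for $p>N$, $\chi(p)$ is uniform.

The law of $\chi$ has a continuous density $\omega$ with respect to Haar measure. By the Kronecker–Weyl theorem, the characters $\chi_\tau(y)=y^{-i\tau}$ are equidistributed. By Carlson's theorem [14, §9.51], the Dirichlet series of $L(z,\eta)$ converges to it in mean square on vertical lines, locally uniformly for $\operatorname{Re}z>1/2$. So, uniformly for $|s-i\tau_0|\le r$,
$$\lim_{T\to\infty}\frac1T\int_T^{2T}\omega(\chi_\tau)\,|L(1+s+i\tau,\eta)|^2d\tau=\mathbb E\prod_p\big|1-\chi(p)\eta(p)p^{-1-s}\big|^{-2}.$$
Since $|1-z|^{-2}=1+2\operatorname{Re}z+O(|z|^2)$, the right side is at most
$$C\exp\Big(2\operatorname{Re}\sum_p\mu_p\,\eta(p)p^{-1-s}\Big).$$
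By (i), this has a bound independent of $\mathcal Y$ and $\varepsilon$.

Integrate over the disc and use (8). We find arbitrarily large $\tau$ for which $\omega(\chi_\tau)>0$ and the $L^2$ norm of $Z(\cdot+i\tau)$ on the disc is at most a fixed constant. Now let $\varepsilon\to0$, and let $\mathcal Y$ exhaust the given set together with the primes. The resulting translates converge to $Z$ for $\sigma>0$. By Vitali's theorem they converge uniformly on a smaller concentric disc, which we take small enough to avoid the zeros of $Z$. ∎

### 6.2 Proof of Theorem 4

Let the second process produce Yule's distribution, scaled so that $\tilde v_1=\pi$. Lemma 1 applies with $\beta=1$ and $L=1/2$.

(i) *Two bounded functions.* Define the entire functions
$$F_+(s)=\pi^s\tilde P(s),\qquad F_-(s)=\frac{4^{-s}\tilde M(-s)}{\Gamma(1+s/2)}.$$
By Proposition 1, $F_+F_-=\pi^sPA$, and $|F_\pm|=|A|$ on the imaginary axis. From (3) and $\Gamma(1+\sigma/2)\le e^{\pi|\tau|/4}|\Gamma(1+s/2)|$, both functions are of exponential type in $\sigma\ge0$ and are at most $e^{o(\sigma)}$ on the real axis. In view of Lemma 4(b), such functions satisfy the Poisson inequality [3, Chapter 6]:
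$$\log|F_\pm(s)|\le\frac1\pi\int\frac{\sigma\,\log^+|A(it)|}{\sigma^2+(t-\tau)^2}\,dt,\qquad\sigma>0.\tag{10}$$
In particular, both are bounded for $\sigma\ge1$. Lemma 3(a), with $m=2$, shows that $\tilde m_1\le2$.

(ii) *Two cases.* In each case we define a quotient $B$, a function $f$ and an exponent $h$.

*Case I: $\tilde m_1=1$.* The function $1/(s^{1/2}F_+)=F_-/(s^{1/2}\pi^sPA)$ is bounded on a right half-plane. By Lemma 3, all the $\tilde v_k$ are simple and
$$s^{1/2}F_+\approx\tilde W:=\sum_k\tilde c_k(\tilde v_k/\pi)^{-s}.$$
Put $B=F_-/A=P/\tilde P$. Then $B\approx B_0:=-ic_1W/\tilde W$, and $\mathcal M\tilde\psi=B\,\mathcal M\psi$. We set $K=B_0$, $f=\psi$ and $h=1/2$.

*Case II: $\tilde m_1=2$.* Put $B=F_+/A$. By Lemma 3(a), $B\approx B_0$ for a proper Dirichlet series $B_0$. By (2),
$$\mathcal M\tilde\psi(s)=\tfrac12\,4^s\,\Gamma(s/2)\Gamma(1+s/2)\,\pi^sP(s)/B(s).$$
We set $h=0$ and $f(x)=\sum_{k\ge1}i^ke^{-kx/2}$, so that $\mathcal Mf(s)=2^s\Gamma(s)W(s)$. Stirling's formula and Lemma 4(a) give $\mathcal M\tilde\psi/\mathcal Mf\approx K:=C/B_0$ for a constant $C\ne0$.

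In both cases $B$ is meromorphic with $|B|=1$ on the imaginary axis, $K=\sum b(y)y^{-s}$ is a proper Dirichlet series, and $x^{-h}f(x)$ has period $4\pi i$. For each large $\sigma$, as $\tau\to+\infty$,
$$\mathcal M\tilde\psi(s)-K(s)\mathcal Mf(s)=o\big(\tau^{\sigma+h-1/2}e^{-\pi\tau/2}\big).\tag{11}$$

(iii) *The series $K$ is meromorphic in the plane.* For $\operatorname{Re}x>0$ let
$$f_*(x)=\sum_yb(y)f(yx),$$
so that $\mathcal Mf_*=K\,\mathcal Mf$. We claim that $\Theta(x)=x^{2h}f_*(x)^{-2}$ extends to an entire function.

Fix a large $\sigma$. In closed subsectors, $\tilde\psi$ and $f_*$ decay exponentially at infinity and are $O(|x|^{1-\sigma})$ at zero. We may therefore rotate the ray of integration in their Mellin transforms. Plancherel's theorem and (11) give, as $\varepsilon\to0$,
$$\int_0^\infty\big|(\tilde\psi-f_*)(re^{i(\pi/2-\varepsilon)})\big|^2r^{2\sigma-1}dr=\frac1{2\pi}\int_{\mathbb R}|\mathcal M\tilde\psi-\mathcal Mf_*|^2e^{(\pi-2\varepsilon)\tau}d\tau=o(\varepsilon^{-2\sigma-2h}).$$
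Integrating over $1/(4t)\le\varepsilon\le4/t$, we find that the area integral of $|x^{-h}(\tilde\psi-f_*)|^2$ over the rectangle $[1,2]+i[t,2t]$ is $o(t)$ as $t\to\infty$.

The function $x^{-h}f_*$ is uniformly almost periodic on $\operatorname{Re}x\ge1$, so its almost periods of any given accuracy are relatively dense. We can therefore choose $t_n\to\infty$ such that
$$(x+it_n)^{-h}\tilde\psi(x+it_n)\to x^{-h}f_*(x)$$
in $L^2$ of the square $[1,2]+i[0,1]$, and hence locally uniformly inside it. By Hurwitz's theorem the limit has no zeros there. Thus the entire functions
$$\Theta_n(x)=(x+it_n)^{2h}\prod_k\big(1+(x+it_n)^2/\tilde v_k^2\big)$$
converge to $\Theta$ inside the square.

We now use an argument of Lindwart and Pólya [9]. The zeros $z$ of $\Theta_n$ are purely imaginary. At the center $x_0$ of the square, the sum
$$\Sigma_n=\sum_z|x_0-z|^{-2}=\frac{\operatorname{Re}(\Theta_n'/\Theta_n)(x_0)}{\operatorname{Re}x_0}$$
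is therefore bounded in $n$. The inequality $|(1+u)e^{-u}|\le e^{|u|^2/2}$ gives
$$|\Theta_n(x)|\le|\Theta_n(x_0)|\exp\Big(|x-x_0|\,\big|(\Theta_n'/\Theta_n)(x_0)\big|+\tfrac12|x-x_0|^2\,\Sigma_n\Big).$$
By Vitali's theorem $\Theta_n$ converges on the whole plane, which proves the claim. In Case II, $\Theta$ is real on the imaginary axis, because each $\Theta_n$ is.

It follows that near zero $f_*$ has a convergent expansion $\sum_ke^*_kx^k$, with $k$ running over $k_0,k_0+1,\dots$ for some $k_0\in\frac12\mathbb Z$. So $\mathcal Mf_*$ is meromorphic in the plane, with residue $e_k^*$ at $-k$. The same holds for $f=\sum_{k\ge0}e_kx^k$. Hence $K$ and $B_0$ are meromorphic, and
$$e_k^*=K(-k)\,e_k\qquad\text{whenever $K$ is finite at }-k.\tag{12}$$

(iv) *The series $B_0$ has modulus one on the imaginary axis.* Apply Lemma 5 to the primes and the numbers $\tilde v_k/\pi$. Write $B=F/A$, where $F$ is $F_-$ or $F_+$, and let a subscript $n$ denote translation by $i\tau_n$.

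For large $\sigma$ we have $F_n\to\gamma_\infty ZB_0$. By (10), Lemma 4(b) and Vitali's theorem, this convergence holds for all $\sigma>0$. On $\mathcal D$ we have $A_n\to\gamma_\infty Z\ne0$. So for large $n$, $B_n$ has no poles in $\mathcal D$. By reflection in the imaginary axis, it has no zeros there either.

Thus $u_n=\log|B_n|$ is harmonic on $\mathcal D$ and odd under this reflection. The functions $A_n$ are uniformly bounded on the vertical diameter of $\mathcal D$. Hence (10) and Lemma 4(b) give $u_n\le C$ on the right half of a smaller concentric disc.

Rescale this disc to $|z|\le1$. By oddness, the Poisson formula writes $u_n(z)$ as an integral over the right semicircle, with kernel
$$\frac{2(1-|z|^2)\operatorname{Re}z\,\operatorname{Re}\xi}{\pi\,|\xi-z|^2\,|\xi+\bar z|^2}.$$
For $|z|\le1/2$, this kernel is comparable to $\operatorname{Re}z\operatorname{Re}\xi$. The $u_n$ are bounded above on the semicircle, and they converge to a finite limit at some point with $|z|\le1/2$ and $\operatorname{Re}z>0$. Therefore $\int|u_n(\xi)|\operatorname{Re}\xi\,|d\xi|$ is bounded, and $|u_n(z)|\le C'\operatorname{Re}z$ on the right half of $|z|\le1/2$.

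Passing to the limit, we get $|B_0|=1$ on an interval of the imaginary axis. Since $B_0$ is meromorphic,
$$B_0(s)\,\overline{B_0(-\bar s)}=1\qquad\text{for all }s.$$
Consequently $K(0)$ is finite and nonzero, and $K(-s)$ is a proper Dirichlet series $\sum b'(y)y^{-s}$ for large $\sigma$. Infinitely many $e_k$ are nonzero, so (12) also shows that $k_0$ is an integer.

(v) *Case II is impossible.* Here $f_*(iv)^2=1/\Theta(iv)$ is real for small real $v\neq0$. So the numbers $i^ke_k^*$ all lie on one line $\mathcal L$, which is $\mathbb R$ or $i\mathbb R$. On the other hand,
$$f(iv)=-\tfrac12+\tfrac i2\big(\sec\tfrac v2+\tan\tfrac v2\big).$$
Thus $i^ke_k$ is purely imaginary and nonzero for $k\ge1$, while $e_0=(-1+i)/2$.

By (12), $K(-k)\in i\mathcal L$ for all large integers $k$. A Dirichlet series that vanishes at all large integers is zero, so every $b'(y)$ lies in $i\mathcal L$. By analytic continuation along the real axis, $K(0)\in i\mathcal L$. Since $K(0)\ne0$, the coefficient $e_0^*=K(0)(-1+i)/2$ does not lie on $\mathcal L$. This is a contradiction.

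(vi) *Conclusion in Case I.* The Taylor series of $f=\psi$ has radius of convergence $\pi$. By (12), $e_k^*=(b'(1)+O(y^{-k}))e_k$ for some $y>1$. Hence
$$f_*=b'(1)\,\psi+G,$$
where $G$ is analytic for $0<|x|<\pi y$. Both $f_*^2=x/\Theta$ and $\psi^2=x/\sinh x$ are meromorphic in the plane. Squaring the last display shows that $\psi G$ is meromorphic near $i\pi$. But $\psi$ has a branch point there, so $G=0$.

Thus $K$ is constant, and $\tilde W$ is a multiple of $W$. The two series then have the same frequencies. Since the $\tilde v_k$ are simple and every $\tilde c_k\ne0$, we conclude that $\tilde v_k=\pi k$ for all $k$. ∎

**Remark 4.** Step (vi) uses the branch point produced by a simple eigenvalue. When all eigenvalues are double, $\psi$ is meromorphic, and Theorem 2 shows that uniqueness can fail. The Brownian bridge has a spectrum of this doubled kind. We have not decided whether two paths determine its spectrum, or that of the Ornstein–Uhlenbeck process, among all Gaussian processes. By Theorem 1, three paths do.
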